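\documentclass{article}
\usepackage{xspace,fullpage,amsthm,amsmath,amssymb}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ms}{ms}
\DeclareMathOperator{\sd}{sd}
\newcommand{\E}{\mathbb{E}}
\newcommand{\floorp}{\textup{\textsc{Floor}}\xspace}
\newcommand{\slopep}{\textup{\textsc{Slope}}\xspace}
\newcommand{\source}{\textup{\textsf{Source}}\xspace}
\newcommand{\sources}{\textup{\textsf{Sources}}\xspace}
\newcommand{\network}{\textup{\textsf{Network}}\xspace}
\newcommand{\latch}{\textup{\textsf{Latch}}\xspace}
\newcommand{\anchor}{\textup{\textsf{Anchor}}\xspace}
\newcommand{\mout}{m_{\mathrm{out}}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[proposition]{Lemma}

\title{On the Hardness of Estimating the Error-Floor\\ of Unclipped Sum-Product Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

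\begin{document}
\maketitle

\begin{abstract}
Monte-Carlo simulation needs about $1/R$ decodings to detect a frame error rate $R$. We prove that, under the randomized Strong Exponential Time Hypothesis, no algorithm achieves a smaller power of $1/R$ for all low-density parity-check (LDPC) codes. This holds for sum-product decoding with unclipped messages, on any fixed binary symmetric or Gaussian channel, for irregular graphs of bounded degree and $O(\log^2 n)$ iterations. The reason is a universality theorem: the acceptance probability of any Boolean circuit is, up to a small error, the frame error rate of an efficiently constructible LDPC code. The erasure channel behaves differently. For it we give an estimator whose cost is a power of $1/R$ that tends to zero with the erasure probability.
\end{abstract}

\section{Introduction}

LDPC codes~\cite{gallager} are used in systems that must operate at frame error rates far too small to measure. At such rates the performance curve of an iterative decoder may flatten into an \emph{error-floor}, and a designer has to predict its height from the Tanner graph. Direct simulation of an error rate $R$ takes about $1/R$ decodings. A large literature seeks to do better by locating trapping sets or instantons and then estimating their contributions~\cite{rich,cole,xiao,instanton,karimi}. These methods are accurate on many codes, but they carry no general guarantee.

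McGregor and Milenkovic~\cite{mm} examined whether such a guarantee is possible. They showed that the sizes of the smallest stopping sets and of several kinds of trapping sets are hard to approximate. Other hardness results concern stopping sets~\cite{ks,kc}, trapping and absorbing sets~\cite{wang,db}, and the minimum distance of regular LDPC codes~\cite{jia}. All of them are statements about combinatorial proxies for the error rate. The step from proxy to error-floor in~\cite{mm} uses a low-noise asymptotic formula for the Binary Erasure Channel (BEC) and the Binary Symmetric Channel (BSC). No such step is available for sum-product decoding on the Additive White Gaussian Noise (AWGN) channel, where the failures have no known combinatorial description. Furthermore, NP-hardness does not exclude an estimator of cost $R^{-1/10}$, which would meet every practical need. To our knowledge, no lower bound was known for estimating the actual error rate of the sum-product decoder on a fixed BSC or AWGN channel.

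This paper makes three contributions. First, we show that the failures of the unclipped sum-product decoder can express any Boolean circuit. Take any regular code of variable degree at least three and logarithmic girth, operating below its threshold on, say, the AWGN channel. Given a circuit $C$ that is small compared to the code, we attach a bounded-degree subgraph by a single edge, so that the frame error rate becomes essentially the acceptance probability of $C$. The rate changes by an arbitrarily small constant, and a linear stopping distance stays linear. Second, we deduce that estimating the error rate is NP-hard, and that under the randomized Strong Exponential Time Hypothesis the exponent of simulation is optimal, however good the channel is. On the BEC at low noise, in contrast, we give an algorithm that provably beats simulation. Third, we show that the \emph{slope} of the error-floor of min-sum decoding on the BSC is W[P]-hard to approximate, although small connected trapping sets can be listed in fixed-parameter time.

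Our construction uses the linear model of trapping set dynamics due to Sun~\cite{sun}, refined by Schlegel and Zhang~\cite{sz} and by Butler and Siegel~\cite{bs}. It also uses Sun's observation that unclipped messages from the rest of the graph eventually overrule a trapping set whose own messages grow more slowly. What we add is a computation that takes place before this happens, and a way to store its result. The graphs we build are worst-case instances with many nodes of degree one or two. We make no claim about exactly regular graphs, or about decoders that clip messages at a constant level.

Section~\ref{sec:setup} defines the decoders and the problems, and Section~\ref{sec:known} lists the known results that we use. Section~\ref{sec:main} proves the universality theorem. Section~\ref{sec:floor} treats the cost of estimating the error-floor, and Section~\ref{sec:fpt} its slope. Section~\ref{sec:conc} concludes.

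\section{Definitions and Problem Formulation}\label{sec:setup}

A Tanner graph $G$ is a bipartite graph on variable nodes and check nodes, and $\Gamma(\cdot)$ denotes neighborhoods. Its length is the number of variables. A \emph{stopping set} is a set of variables that no check meets exactly once, and $\sd(G)$ is the least size of a non-empty stopping set. A \emph{link} is a check of degree two, which we regard as an edge between two variables. We write $\log$ for the logarithm to base two.

By symmetry we assume that the zero codeword is sent. Variable $v$ receives a log-likelihood ratio $\lambda_v$, its \emph{channel value}. All messages are zero at times $t<0$, and for $t\ge0$,
\[
m_{c\to v}(t)=\Phi\big(m_{v'\to c}(t-1):v'\in\Gamma(c)\setminus v\big),\qquad
m_{v\to c}(t)=\lambda_v+\sum_{c'\in\Gamma(v)\setminus c}m_{c'\to v}(t).
\]
The \emph{sum-product} decoder uses $\Phi(a_1,\dots,a_j)=2\tanh^{-1}\prod_i\tanh(a_i/2)$. The \emph{min-sum} decoder uses $\Phi=\ms$, where $\ms(a_1,\dots,a_j)=\prod_i\sgn a_i\cdot\min_i|a_i|$. The function $\ms$ is odd and $1$-Lipschitz in each argument. For both decoders a link passes its input unchanged after one iteration, and for $j$ inputs
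\begin{equation}\label{eq:check}
\sgn\Phi=\sgn\ms,\qquad |\ms|-j\le|\Phi|\le|\ms|.
\end{equation}
(For sum-product, each pairwise combination loses at most $\ln 2$.) It follows that $\Phi\ge\min_ia_i-j$, and that the negative part $\max(0,-\Phi)$ is at most the largest negative part of an input.

The \emph{belief} of $v$ is $b_v(t)=\lambda_v+\sum_c m_{c\to v}(t)$. The decision is $0$ if the belief is positive, $1$ if it is negative, and undefined otherwise. A decoder with cap $T$ outputs the decisions at time $T$. With \emph{early stopping}, it halts sooner if the decisions form a codeword. We write $R(G,T)$ for the probability that the sum-product decoder does not output the zero word.

\begin{definition}[Admissible Channels]
A binary-input memoryless symmetric channel is \emph{admissible} if its channel value $\lambda$ satisfies $\Pr[\lambda<0]>0$ and $\E e^{\theta|\lambda|}<\infty$ for some $\theta>0$. It is \emph{below the $(d,r)$-threshold} if the error probability in sum-product density evolution, for variable degree $d$ and check degree $r$, tends to zero.
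\end{definition}

Every BSC with crossover probability in $(0,1/2)$ and every AWGN channel is admissible. The BEC is not. For an admissible channel, symmetry gives $\E\lambda>0$ and $\E e^{-\lambda}=1$.

\paragraph{Complexity Theory:} A \emph{circuit} has AND, NOT and identity gates, with fan-in and fan-out at most two. Its size counts inputs and gates, and $\alpha(C)$ is the fraction of inputs that $C$ accepts. The randomized Strong Exponential Time Hypothesis (SETH)~\cite{ip} says that for every $\epsilon>0$ there is a clause width for which satisfiability of CNF formulas on $k$ variables has no bounded-error algorithm running in time $O(2^{(1-\epsilon)k})$.

\paragraph{Our Results:} We study the following problems on Tanner graphs of bounded degree, with $T$ given in unary.
\begin{enumerate}
\item \floorp: The channel is fixed. Given $G$, $T$ and $\delta\le1/10$, distinguish $R(G,T)\ge\delta$ from $R(G,T)\le\delta^2$.
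\item \slopep: Given $G$ and $T$, find the least number $\kappa(G,T)$ of bit errors on the BSC for which min-sum decoding fails after exactly $T$ iterations.
\end{enumerate}
Simulation solves \floorp with $O(1/\delta)$ decodings. The problem asks very little, since an estimator only has to tell, say, $10^{-12}$ from $10^{-24}$. Theorems~\ref{th:floor} and~\ref{th:slope} give our lower bounds for the two problems.

\section{Known Results Used in the Reductions}\label{sec:known}

\begin{enumerate}
\item \textbf{Satisfiability:} Satisfiability of CNF formulas is NP-hard. A CNF formula can be written as a circuit of linear size and logarithmic depth.

\item \textbf{Weighted Circuit Satisfiability:} Deciding whether a circuit accepts an input of Hamming weight $\omega$ is W[P]-complete with parameter $\omega$~\cite{df}.

\item \textbf{Graphs of Large Girth:} For fixed $d\ge3$ and $r\ge2$, one can construct $(d,r)$-regular Tanner graphs of length $n$ and girth $\Omega(\log n)$ in polynomial time, for all large multiples $n$ of $r$~\cite[Appendix~C]{gallager}.

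\item \textbf{Density Evolution:} Let $m$ be a variable-to-check sum-product message at time $t$ on the $(d,r)$-regular tree, and let $\zeta_t=\E e^{-m/2}$ be its Bhattacharyya parameter. Then $\zeta_{t+1}\le(1-(1-\zeta_t)^{r-1})^{d-1}$. Hence $\zeta_t\le\exp(-\Omega(2^t))$ if $d\ge3$ and the channel is below the $(d,r)$-threshold~\cite{ltzc,ru}. Every admissible channel is below the $(3,2)$-threshold. The $(3,6)$-threshold is about $0.084$ for the BSC, and a noise standard deviation of about $0.88$ for the AWGN channel~\cite{ru}.
\end{enumerate}

\section{Universality of Sum-Product Decoding}\label{sec:main}

\begin{theorem}\label{th:main}
Fix $d\ge3$, $r\ge2$, an admissible channel below the $(d,r)$-threshold, and $\gamma,\eta\in(0,1]$. There is $c>0$ such that the following holds for all large $n$. Let $H$ be a $(d,r)$-regular Tanner graph of length $n$ and girth at least $\gamma\log n$. Let $C$ be a circuit of size at most $n^{1/10}$ and depth $\Delta$. In polynomial time one can construct a Tanner graph $G\supset H$ and a number $T_0=O((\Delta+\log n)^2)$ with these properties.
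\begin{enumerate}
\item $G$ has at most $\eta n$ new variables. They have degree at most five, the new checks have degree at most four, and one edge joins the new nodes to $H$. The dimension of the code grows by one, and $\sd(G)\ge\min\{\sd(H),\eta n/5\}$.
\item For every $T\ge T_0$, with or without early stopping,
\[
|R(G,T)-\alpha(C)|\le \alpha(C)/n+\exp(-n^c).
\]
\end{enumerate}
\end{theorem}

The new part of $G$ works as follows. Small subgraphs called \sources amplify their own noise into exponentially growing signals of random sign. A \network evaluates a circuit on these signs, and a \latch stores the result. The messages of $H$ grow faster than those of the \sources, and in the end they correct everything they can reach. An \anchor bounds the messages that enter the \latch, so the stored result survives.

Throughout, $n$ is large and implied constants depend only on the data fixed in the theorem. Put
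\[
\tau=\lfloor(\gamma/5)\log n\rfloor,\qquad \Lambda=2^{\lfloor\tau/2\rfloor}.
\]
Then $n^{\Omega(1)}\le\Lambda\le n^{1/10}$, and a computation tree of $\tau$ iterations in $H$ repeats no node.

\subsection{The \source}

Let $Q$ consist of two variables joined by three internally disjoint paths of $3$, $4$ and $4$ links. Let $u$ and $u'$ be the midpoints of the two longer paths. A \source is a copy of $Q$ with a path of $D'\ge\log^2n$ links attached at each of $u$ and $u'$. These paths are the \emph{output lead} and the \emph{reset lead}, and only their far ends will touch other nodes. For $v\in\{u,u'\}$, let $\lambda_{v,j}$ be the channel value $j$ links along the lead at $v$.

\begin{lemma}\label{lem:source}
There are absolute constants $1<\sigma<\rho\le2$ and $a_v>0$ $(v\in Q)$ with the following property. Define the \emph{value} of the \source as
\[
Y=\sum_{v\in Q}a_v\lambda_v+\sum_{v\in\{u,u'\}}\sum_{j=1}^{D'-1}a_v\rho^{-j}\lambda_{v,j}.
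\]
If all channel values lie in $[-\Lambda,\Lambda]$, then for $0\le t<D'$ the message sent by $u$ into its lead is $\rho^tY+O(\Lambda\sigma^t)$.
\end{lemma}
\begin{proof}
Let $\mathbf x(t)$ list the variable-to-check messages in $Q$, indexed by directed links. Then $\mathbf x(t)=\mathbf B\mathbf x(t-1)+\mathbf e(t)$, where $\mathbf B$ is the non-backtracking matrix of $Q$. For $t<D'$, the entry of $\mathbf e(t)$ on a link leaving $v$ is $\lambda_v$, plus $\sum_{j\le t}\lambda_{v,j}$ if $v\in\{u,u'\}$. Thus $\mathbf e(t)=O(\Lambda(t+1))$.

The graph $Q$ is connected, has minimum degree two and is not a cycle, so $\mathbf B$ is irreducible. It is primitive because $Q$ has cycles of $7$ and $8$ links. Its row sums take the values $1$ and $2$, so its Perron root $\rho$ lies in $(1,2]$. By the Perron--Frobenius theorem, $\mathbf B^i=\rho^i\mathbf r\mathbf l^{\top}+O(\sigma^i)$ with positive vectors $\mathbf r,\mathbf l$ and some $\sigma\in(1,\rho)$. Hence
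\[
\mathbf x(t)=\rho^t\,\mathbf r\sum_{i=0}^t\rho^{-i}\,\mathbf l^{\top}\mathbf e(i)+O(\Lambda\sigma^t).
\]
Extend the sum to all $i\ge0$, using $\mathbf e(D'-1)$ in place of $\mathbf e(i)$ for $i\ge D'$. This changes the right side by $O(\Lambda(t+1))=O(\Lambda\sigma^t)$. In the extended sum each $\lambda_v$ has a positive constant coefficient, and the coefficient of $\lambda_{v,j}$ is $\rho^{-j}$ times that of $\lambda_v$. The message in question is $\lambda_u$ plus two entries of $\mathbf x(t-1)$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:random}
For an admissible channel there are constants $q,a>0$ such that:
\begin{enumerate}
\item for each of the two signs, with probability at least $q$, the value $Y$ and all beliefs $b_u(t)$ with $0\le t<D'$ have that sign;
\item $\Pr[\,|Y|\le n^{-a}]\le n^{-3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $0<h_0<h_1$ and $\pi>0$ such that $\lambda$ lies in each of $[-h_1,-h_0]$ and $[h_0,h_1]$ with probability at least $\pi$.

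The coefficient of $\lambda_v$ in $b_u(t)$ is the number of non-backtracking walks of at most $t$ links from $v$ to $u$. So $Y$ and every $\rho^{-t}b_u(t)$ are linear forms with non-negative coefficients, which are $\Omega(1)$ at $u$ and $O(\rho^{-j})$ at distance $j$ from $Q$. Take a large constant $j_0$. With constant probability, all channel values within distance $j_0$ of $Q$ have the desired sign and magnitude at least $h_0$. Independently, Markov's inequality gives $\sum_v\sum_{j>j_0}\rho^{-j}|\lambda_{v,j}|=O(\rho^{-j_0})$ with probability at least $1/2$. When both events occur, all the forms have the desired sign.

For the second part, view the law of $\lambda$ as a mixture. With probability $2\pi$ the variable is \emph{active}: one candidate is drawn from each of the two intervals, and a fair coin selects between them. Fix an integer $e$ with $\rho^e\ge1+2h_1/h_0$. Use this description for $\lambda_{u,e},\lambda_{u,2e},\dots,\lambda_{u,je}$, where $j=O(\log n)$ satisfies $(1-\pi)^j\le n^{-3}$. Condition on everything except the coins of the active variables. Two coin vectors that first differ at position $ie$ give values of $Y$ that differ by at least
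\[
a_u\rho^{-ie}\Big(2h_0-\frac{2h_1}{\rho^e-1}\Big)\ge a_uh_0\rho^{-je}>2n^{-a},
\]
for a suitable constant $a$. So at most one coin vector gives $|Y|\le n^{-a}$. The probability of this event is therefore at most $\E\,2^{-\#\text{active}}=(1-\pi)^j$.
\end{proof}

\subsection{The \network}

A \network is an acyclic circuit over the reals with one output. Each input node has one outgoing arc, and parallel arcs are allowed. There are four kinds of gates. A \emph{relay} passes its input to one arc, and a \emph{copy} passes it to two arcs. An \emph{adder} passes the sum of two inputs to one arc. A \emph{box} passes $\ms$ of three inputs to one arc. Every node computes a positively homogeneous function of the inputs.

\begin{lemma}\label{lem:logic}
Let $C^*$ be a circuit with $N\ge\Lambda$ inputs, size $s^*$ and depth $\Delta^*$, such that $C^*(0)=0$. For every integer $K\ge1$ there is a \network of size $O(s^*+K)$ and depth $O(\Delta^*+\log s^*+K)$ that computes
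\[
F(y_1,\dots,y_N)=w+2^Kf(y),\qquad w=y_1+\dots+y_\Lambda,
\]
where $f$ has the following property. Let $\chi_i=1$ if $y_i<0$, and $\chi_i=0$ otherwise. If $w\ge0$, then
\[
(-1)^{C^*(\chi)}f(y)\ge\nu:=\min\{w,|y_1|,\dots,|y_N|\}.
\]
\end{lemma}
\begin{proof}
Say that a real number $a$ \emph{represents} a bit $x$ if $(-1)^xa\ge\nu$. Then $y_i$ represents $\chi_i$, and $w$ represents $0$. Suppose that $a_1,a_2,a_3$ represent $x_1,x_2,x_3$. Then $\ms(a_1,a_2,a_3)$ represents $x_1\oplus x_2\oplus x_3$. Moreover,
\[
\ms(\ms(a_1,a_2,a_2),a_3,a_3)=(-1)^{x_1}\min_i|a_i|.
\]
The sum of this expression and its two cyclic shifts represents the majority of the three bits. Taking $a_3=w$ gives XOR and AND of two bits, and hence also OR.

Compute $\chi_0=\chi_1\vee\dots\vee\chi_N$ by a balanced tree. Evaluate $C^*$ with each negation replaced by XOR with $\chi_0$, and let $f$ be the number that represents the AND of the result with $\chi_0$. This bit is $C^*(\chi)$, whether or not $\chi=0$. Discard gates that do not lead to the output. The numbers representing $0$ and $\chi_0$ are distributed by balanced trees of copies, and every other number is used $O(1)$ times. Finally, a copy followed by an adder doubles a number. Double $f$ a total of $K$ times and add $w$.
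\end{proof}

\subsection{The \latch, the \anchor, and the Graph $G$}\label{sec:graph}

Let $C^*$ be as in Lemma~\ref{lem:logic}, with $s^*\le n^{1/8}$, and let $K=O(\log n)$. Insert relays so that the \network has levels $0,\dots,J$, where $\log n\le J=O(\Delta^*+\log n)$. The inputs form level $0$, every arc goes up one level, and level $J$ is a single output relay. Fix an integer $c_0$ with $\rho^{c_0}\ge8$, and set
\[
\ell=c_0J,\qquad L=J\ell,\qquad D=8L.
\]
We obtain $G$ by adding the following to $H$.
\begin{enumerate}
\item \emph{The \network.} Each box becomes a check, and every other node becomes a variable. Each arc becomes an alternating path of variables and checks whose inner nodes have degree two. The path contains exactly $\ell$ checks, if we count its head but not its tail.
\item \emph{The \sources.} There are $N$ \sources with $D'=D$. The output lead of the $i$-th one ends at the $i$-th input node, and its value is $Y_i$. There are $\Lambda$ further \sources with $D'=2D$, whose output leads end in variables of degree one. We call these \emph{beacons}. They serve only to prevent premature early stopping.
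\item \emph{The reset tree and the stem.} The far ends of all reset leads are the leaves of a balanced binary tree, each edge of which is a path of two links. A path of $D$ links, the \emph{stem}, joins its root to an arbitrary variable $v_0$ of $H$.
\item \emph{The \latch.} This is a variable $z$ together with two cycles of $L$ links that share only $z$.
\item \emph{The \anchor.} This is a complete binary tree of $M$ variables joined by links, where $\eta n/5\le M\le\eta n/2$, together with a path of $10L$ links from its root to a variable $z'$.
\item A check $c_*$ whose neighbors are the output relay, $z$ and $z'$.
\end{enumerate}
The new nodes in items 1--3 form the \emph{core}. Core variables have degree at most three. A core variable of degree three shares checks only with core variables of degree at most two.

Orient the stem, the reset tree, the reset leads, a spanning tree of each $Q$, and the output leads away from $v_0$, and orient the \network along its arcs. We call this the \emph{reset orientation}. It is acyclic, and its paths contain at most $P=O(L)$ checks. Every core variable has an incoming edge, and every oriented check has exactly one outgoing edge.

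\begin{lemma}\label{lem:code}
The graph $G$ has the first property in Theorem~\ref{th:main}. In every codeword all core bits equal the bit of $v_0$, and a codeword is determined by its bits on $H$ and at $z$.
\end{lemma}
\begin{proof}
The degree bounds are immediate. Since $L=O(n^{1/4})$, there are $M+O((s^*+K)L)=M+o(n)$ new variables. Every core check has even degree. So a constant assignment satisfies the core checks, and induction along the reset orientation shows that all core bits must equal the bit of $v_0$. The \latch is constant, as is the \anchor, and $c_*$ imposes one equation on these two bits. Hence the dimension grows by one.

Let $S$ be a non-empty stopping set. If $S$ meets $H$, its restriction to $H$ is a stopping set of $H$. Otherwise, induction along the reset orientation shows that $S$ avoids the core. The links and $c_*$ then force $S$ to contain the whole \latch and the whole \anchor, so $|S|\ge M$.
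\end{proof}

\subsection{The Behavior of the Decoder}

This subsection is deterministic and applies to both decoders. Let $W(t)$ be the smallest variable-to-check message on an edge of $H$ at time $t$. Let $A(t)=m_{z'\to c_*}(t)$, which is the sum of the channel values of the \anchor within $t$ links of $z'$. Let $A_\infty$ be the sum over the whole \anchor. We assume, for a constant $\mu>0$:
\begin{description}
\item[(A1)] $|\lambda_v|\le\Lambda$ for every variable $v$.
\item[(A2)] $W(\tau)\ge\Lambda^{3/2}$.
\item[(A3)] $-\Lambda\le A(t)\le2\mu M$ for all $t$, and $A_\infty\ge\mu M/2$.
\end{description}
By (A3) and \eqref{eq:check}, the messages from $c_*$ to the output relay and to $z$ never exceed $2\mu M$ in magnitude. Write $\mout(t)$ for the message from the output relay to $c_*$, and $F$ for $F(Y_1,\dots,Y_N)$.

Messages cross the \network in both directions. The next lemma shows that the backward ones do no harm. A reflection returns about $2\ell$ iterations late, and by then the forward signal has grown by a factor of about $\rho^{2\ell}$.

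\begin{lemma}\label{lem:network}
If $|F|\ge1$ and $10L\le t<16L$, then $\mout(t)$ has the sign of $F$ and magnitude at least $2\mu M$.
\end{lemma}
\begin{proof}
Let $F_g$ be the number that node $g$ computes on input $(Y_1,\dots,Y_N)$. Since $|Y_i|=O(\Lambda)\le n$, we have $|F_g|\le2^jn$ at level $j$. Put
\[
\phi_j(t)=\rho^{\,t-D-j\ell},\qquad Z(t)=2^{c_1J}\,8^{t/\ell},
\]
where $c_1$ is a large constant. We claim the following for $-\ell-1\le t<2D$ and every node $g$ at level $j$.
\begin{itemize}
\item[(a)] Each forward message leaving $g$ at time $t$ is within $4^j8^{-J}\phi_j(t)+Z(t)$ of $F_g\phi_j(t)$.
\item[(b)] If $j\ge1$, each backward message leaving $g$ at time $t$ has magnitude at most $4^jn\,\phi_j(t)+Z(t)$.
\end{itemize}
For $t<0$ the messages vanish and $|F_g|\phi_j(t)\le1\le Z(t)$. At level $0$, Lemma~\ref{lem:source} bounds the error in (a) by $O(\Lambda\sigma^{t-D}+D\Lambda)$. The first term is at most $8^{-J}\rho^{t-D}$ once $t-D$ exceeds a constant multiple of $J$, and before that it is $2^{O(J)}$. The second term is $2^{O(J)}$. So (a) holds at level $0$.

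We continue by induction on $t$, for $t\ge0$ and $j\ge1$. A message leaving $g$ at time $t$ is computed from at most three arriving messages. Each of them has collected at most $\ell$ channel values along its arc.

A message from a node $g'$ at level $j-1$ left it at time $t-\ell$, and $\phi_{j-1}(t-\ell)=\phi_j(t)$. Call $F_{g'}\phi_j(t)$ its \emph{ideal value}. A message from level $j+1$ left at a time $t'$ with $|t'-(t-\ell)|\le1$. Call $0$ its ideal value. Since $\rho^\ell\ge8^J$ and $n\le2^J$,
\[
4^{j+1}n\,\phi_{j+1}(t')\le4^{j+1}n\rho^{1-2\ell}\phi_j(t)\le4^{j-1}8^{-J}\phi_j(t).
\]
Also $Z(t-\ell+1)\le Z(t)/4$. Hence every arriving message differs from its ideal value by at most
\[
4^{j-1}8^{-J}\phi_j(t)+Z(t)/4+\ell\Lambda .
\]
This also holds for the message from $c_*$, with ideal value $0$, because $2\mu M\le Z(t)/4$.

Sums and $\ms$ are $1$-Lipschitz in each argument. The channel value of $g$ and the difference between $\Phi$ and $\ms$ contribute at most $\Lambda+3$, and $3\ell\Lambda+\Lambda+3\le Z(t)/4$. So the outgoing message is within $3\cdot4^{j-1}8^{-J}\phi_j(t)+Z(t)$ of the sum of the ideal values, or of their $\ms$ if $g$ is a box. For a forward message that quantity is $F_g\phi_j(t)$. For a backward message its magnitude is at most $2^{j-1}n\,\phi_j(t)$. This proves (a) and (b).

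For $10L\le t<16L=2D$ we have $\phi_J(t)\ge\rho^L\ge8^{J^2}$, while $Z(t)=2^{O(J)}$. So (a) gives $\mout(t)=(F+o(1))\phi_J(t)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:latch}
If $|F|\ge1$ and $t\ge13L$, then all beliefs in the \latch, and the message $m_{z\to c_*}(t)$, have the sign of $F$.
\end{lemma}
\begin{proof}
Let $I(t)=\sgn(F)\,m_{c_*\to z}(t)$. Always $|I(t)|\le2\mu M$. For $t\le10L$ we have $|I(t)|\le|A(t-1)|\le10L\Lambda$. By Lemma~\ref{lem:network} and (A3), $I(t)\ge-\Lambda$ for $10L<t\le16L$. For $11L\le t\le16L$ we have $A(t-1)=A_\infty$, and so $I(t)\ge\mu M/2-2$.

Multiply the four messages that $z$ sends into its cycles at time $t$ by $\sgn F$, and let $X(t)$ be the smallest product. Each message returns to $z$ after $L$ iterations, so for $t\ge0$
\[
X(t)\ge3X(t-L)+I(t)-3L\Lambda .
\]
Since $L\Lambda=o(M)$, at most seventeen applications give $X(t)\ge-o(M)$ for $t\le16L$. Therefore $X(t)\ge\mu M/2-o(M)$ on $[11L,16L]$, and then $X(t)\ge2\mu M-o(M)$ on $[12L,16L]$. Whenever $X(t-L)\ge3\mu M/2$, we have $X(t)\ge9\mu M/2-2\mu M-o(M)\ge3\mu M/2$. So $X(t)\ge3\mu M/2$ for all $t\ge12L$.

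For $t\ge13L$, an inner variable of a cycle receives two of these messages, up to an error $o(M)$. The variable $z$ receives four of them, besides the message from $c_*$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:reset}
All beliefs in $H$ are positive for $t>\tau$. There is $T_1=O(L)$ such that $\mout(t)$ and all beliefs in the core are positive for $t\ge T_1$.
\end{lemma}
\begin{proof}
Let $U(t)$ be the maximum of $n^2$ and the negative parts of all messages sent by core variables up to time $t$. Suppose that the messages from $v_0$ into the stem before time $t$ are at least $-n^2$. The messages from $c_*$ into the core obey the same bound, and checks do not increase negative parts. So at time $t$ a core variable of degree at most two sends negative parts at most $U(t-1)+\Lambda$. One of degree three sends negative parts at most $2(U(t-2)+\Lambda)+\Lambda$. Since $U(0)=U(1)=n^2$ and $2<(3/2)^2$, induction gives
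\begin{equation}\label{eq:neg}
U(t)\le n^2(3/2)^t .
\end{equation}

Up to time $\tau$ the supposition holds, since the message from $v_0$ has magnitude at most $n\Lambda$. For $t>\tau$ we verify it by induction, together with the bound $W(t)\ge r2^{t-\tau}$, which holds at $t=\tau$ by (A2). By \eqref{eq:neg}, the negative part of the message from the stem to $v_0$ at time $t$ is at most
\[
t\Lambda+n^2(3/2)^{t-D}\le t\Lambda+(3/2)^{t-\tau}.
\]
Each check of $H$ sends at least $W(t-1)-r\ge0$, and $d\ge3$. Hence
\begin{equation}\label{eq:host}
W(t)\ge2W(t-1)-2r-(t+1)\Lambda-(3/2)^{t-\tau}.
\end{equation}
Unrolling this from time $\tau$ shows that the right side of \eqref{eq:host} is at least
\[
2^{t-\tau}\Big(\Lambda^{3/2}-\sum_{i\ge1}2^{-i}\big(2r+(\tau+i+1)\Lambda+(3/2)^i\big)\Big)
=2^{t-\tau}\big(\Lambda^{3/2}-O(\Lambda\log n)\big)\ge r2^{t-\tau}.
\]
The right side of \eqref{eq:host} is also a lower bound for every belief in $H$, and for the message from $v_0$ into the stem. This completes the induction.

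Now let $t>P+\tau$ and follow the reset orientation. From time $t-P$ on, $v_0$ sends at least $2^{t-P-\tau}$ into the stem. An oriented check outputs at least its smallest input minus three. By \eqref{eq:neg}, the other terms added at a variable reduce an incoming message by at most $2n^2(3/2)^t+\Lambda$. So $\mout(t)$ and all core beliefs at time $t$ are at least
\[
2^{t-P-\tau}-(P+1)\big(2n^2(3/2)^t+\Lambda+3\big).
\]
This is positive once $t$ exceeds a constant multiple of $L$.
\end{proof}

\begin{proposition}\label{prop:outcome}
There is $T_0$ with $16L\le T_0=O(L)$ such that, under \textup{(A1)--(A3)}, the following holds for all $t\ge T_0$. If $F\ge1$, then all beliefs in $G$ are positive. If $F\le-1$, then $b_z(t)<0$.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:latch} and~\ref{lem:reset}, only the \anchor in the case $F\ge1$ remains to be checked. After time $\max\{T_1,13L\}$, the message from $c_*$ to $z'$ is positive. The \anchor is a tree of links of diameter $O(L)$. So after $O(L)$ more iterations, each of its beliefs is $A_\infty$ plus one of these positive messages.
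\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $C$ have $k$ inputs, and take $q,a$ from Lemma~\ref{lem:random}. Choose $K=O(\log n)$ with $(1-2q)^K\le n^{-3}$ and $2^K\ge n^{a+1}$. Put $N=\Lambda+kK$. Split the last $kK$ bits of $\chi\in\{0,1\}^N$ into $k$ blocks of length $K$, and let $x\in\{0,1\}^k$ list their parities. Define
\[
C^*(\chi)=(\chi_1\vee\dots\vee\chi_\Lambda)\wedge C(x).
\]
This circuit has size at most $n^{1/8}$ and depth $O(\Delta+\log n)$, and $C^*(0)=0$. Build $G$ as in Section~\ref{sec:graph}. Lemma~\ref{lem:code} gives the first property, and $T_0=O(J^2)=O((\Delta+\log n)^2)$.

Let $\mu=\E\lambda$, and let $\chi_i$ indicate the event $Y_i<0$. Call the noise \emph{typical} if (A1)--(A3) hold, together with:
\begin{description}
\item[(A4)] $w=Y_1+\dots+Y_\Lambda\ge1$, and one of $Y_1,\dots,Y_\Lambda$ is negative.
\item[(A5)] One beacon has $b_u(t)<0$ for all $0\le t<16L$, and another has $b_u(t)>0$ for all $0\le t<16L$.
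\end{description}
We show that the noise is typical except with probability $\exp(-\Omega(\Lambda))\le\exp(-n^c)$.

Condition (A1) fails with probability $O(ne^{-\theta\Lambda})$. For (A2), consider a variable-to-check message $m$ on an edge of $H$ at time $\tau$. Its computation tree is the tree in $H$, possibly with a piece of the stem attached at $v_0$. So $m$ is an exact log-likelihood ratio. The stem only supplies further observations, which cannot increase the Bhattacharyya parameter. Thus
\[
\Pr[m<\Lambda^{3/2}]\le e^{\Lambda^{3/2}/2}\zeta_\tau\le\exp(-\Omega(\Lambda^2)),
\]
and we take a union bound over the $dn$ edges.

In (A3) there are $O(L)$ distinct sums, each with at most $(1+o(1))M$ terms. Since $\E e^{-\lambda}=1$, each is below $-\Lambda$ with probability at most $e^{-\Lambda}$. By Chernoff's bound, the other inequalities fail with probability $e^{-\Omega(M)}$.

The values $Y_i$ are independent and have mean at least $a_u\mu$. Their coefficients have bounded sum, so by convexity they have a bounded exponential moment. Hence $\Pr[w<1]\le e^{-\Omega(\Lambda)}$. By Lemma~\ref{lem:random}, the rest of (A4) and (A5) fail with probability at most $3(1-q)^\Lambda$.

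Suppose that the noise is typical, so that $C^*(\chi)=C(x)$. By (A5) and Lemma~\ref{lem:code}, early stopping cannot occur before time $16L$.
\begin{itemize}
\item If $C(x)=0$, then $F\ge w\ge1$ by Lemma~\ref{lem:logic}. From time $16L$ on, the decisions on $H$ and at $z$ are $0$, so no non-zero codeword can appear. By Proposition~\ref{prop:outcome} the decoder succeeds.
\item If $C(x)=1$ and all $|Y_i|>n^{-a}$, then $F\le w-2^Kn^{-a}\le O(\Lambda^2)-n\le-1$. By Lemma~\ref{lem:latch} the decision at $z$ is $1$ from time $13L$ on, so the decoder fails.
\end{itemize}
The bits $\chi_i$ are independent and take each value with probability at least $q$. So each value of $x$ has probability between $2^{-k}(1-n^{-3})^k$ and $2^{-k}(1+n^{-3})^k$, and $\Pr[C(x)=1]$ is within $\alpha(C)n^{-2}$ of $\alpha(C)$. Given $\chi$, the probability that some $|Y_i|\le n^{-a}$ is at most $Nn^{-3}/q\le n^{-2}$. Therefore
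\[
(1-n^{-2})^2\alpha(C)-\exp(-n^c)\le R(G,T)\le(1+n^{-2})\alpha(C)+\exp(-n^c),
\]
which proves the theorem.\qed

\section{Estimation of the Error-Floor}\label{sec:floor}

\subsection{Channels that Make Errors}

\begin{theorem}\label{th:floor}
Fix $d\ge3$, $r\ge2$, $\eta\in(0,1]$, and an admissible channel below the $(d,r)$-threshold. Consider Tanner graphs of length $n$ and rate at least $1-d/r-\eta$, with variable degrees at most $\max\{d+1,5\}$ and check degrees at most $\max\{r,4\}$. Let the cap be $T=O(\log^2n)$, with or without early stopping. There is $c>0$ such that for every $\epsilon\in(0,c)$:
\begin{enumerate}
\item it is NP-hard to distinguish $R(G,T)\ge2^{-n^\epsilon}$ from $R(G,T)\le2^{-n^c}$;
\item under SETH, no bounded-error algorithm solves \floorp in time $\delta^{-(1-\epsilon)}n^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write a CNF formula on $k\ge3$ variables as a circuit $C$ of logarithmic depth, and put $\delta=2^{-k-1}$. Construct a $(d,r)$-regular graph $H$ of logarithmic girth whose length is a sufficiently large polynomial in the size of $C$. Apply Theorem~\ref{th:main} and take $T=T_0$. The length $n$ of $G$ is at most twice that of $H$. So, after decreasing $c$, the additive error in that theorem is at most $2^{-n^c}$. We choose the polynomial so that $2^{-n^c}\le\delta^2$ and $2^{-n^\epsilon}\le\delta$.

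If the formula is unsatisfiable, then $R(G,T)\le2^{-n^c}\le\delta^2$. If it is satisfiable, then $\alpha(C)\ge2\delta$, and so $R(G,T)\ge\delta$. This proves the first part. An algorithm as in the second part would decide satisfiability in time $2^{(1-\epsilon)k}$ times a polynomial, for every clause width.
\end{proof}

With $(d,r)=(3,2)$ the rate condition is vacuous, and the theorem applies to every admissible channel. With $(d,r)=(3,6)$ it applies to codes of rate close to $1/2$ at every noise level below the $(3,6)$-threshold. If polynomially many iterations are allowed, the same proof applies to arbitrary circuits. An estimator that beats simulation by a power of $\delta$ would then beat exhaustive search for general circuit satisfiability by an exponential factor.

\subsection{The Erasure Channel}

The hypothesis that the channel makes errors cannot be dropped. On the BEC with erasure probability $p$, iterative decoding run to completion fails exactly when the erased set contains a non-empty stopping set. Let $R$ be the probability of this event. The next algorithm combines the coverage estimator of Karp and Luby~\cite{kl} with the check-by-check growth of a set that is used in distance verification~\cite{dkp}.

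\begin{theorem}\label{th:bec}
Let $G$ have length $n$ and check degrees at most $r\ge3$. Let $0<p<1/(r-1)$, and put $\beta=\log(r-1)/\log(1/p)<1$. Given $\delta,\epsilon\in(0,1)$, one can compute an unbiased non-negative estimate of $R$ from $O(n\epsilon^{-2}\delta^{-\beta})$ samples, each taking polynomial time. If $R\ge\delta$, the estimate is within $\epsilon R$ of $R$ with probability at least $3/4$.
\end{theorem}
\begin{proof}
Order the variables and the checks. Start a set $S$ with a uniformly random variable. While some check has exactly one neighbor in $S$, take the first such check and choose $i\in\{1,\dots,r-1\}$ uniformly. Add the $i$-th other neighbor of this check to $S$, and abort if there is none. Call a sequence of choices that ends without aborting a \emph{trace}. A trace $\psi$ produces a stopping set $S_\psi$, and it has probability $n^{-1}(r-1)^{1-|S_\psi|}$.

Suppose that a set $X$ contains a non-empty stopping set. The decoder finds the largest stopping set $X^*\subseteq X$. Define the trace $\psi(X)$ by starting at the first variable of $X^*$ and always adding the first eligible neighbor in $X^*$. Such a neighbor exists because $X^*$ is a stopping set. Note that $S_{\psi(X)}\subseteq X$.

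To draw a sample $V$, run the random process, and put $V=0$ if it aborts. Otherwise let $\psi$ be its trace. Let $X$ contain $S_\psi$, and each other variable independently with probability $p$. Put
\[
V=n(r-1)^{|S_\psi|-1}p^{|S_\psi|}\cdot\mathbf 1[\psi(X)=\psi].
\]
If $X'$ denotes the set erased by the channel, then
\[
\E V=\sum_\psi\Pr[X'\supseteq S_\psi]\,\Pr[\psi(X')=\psi\mid X'\supseteq S_\psi]=\sum_\psi\Pr[\psi(X')=\psi]=R.
\]
Since $r-1=p^{-\beta}$ and $p^{|S_\psi|}\le R$, we always have $V\le nR^{1-\beta}$. So $\E V^2\le nR^{2-\beta}$, which is at most $n\delta^{-\beta}R^2$ when $R\ge\delta$. Apply Chebyshev's inequality to the mean of $\lceil4n\epsilon^{-2}\delta^{-\beta}\rceil$ samples.
\end{proof}

Comparing the estimate for $\epsilon=1/2$ with $\delta/2$ solves the erasure version of \floorp, where Markov's inequality handles the case $R\le\delta^2$. Thus the exponent of $1/\delta$ tends to zero as the BEC improves. Under SETH it stays equal to one on the BSC and the AWGN channel.

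\section{Fixed-Parameter Tractability}\label{sec:fpt}

On the BSC, the min-sum decoder does not depend on the crossover probability $p$, and we may take $\lambda_v=\pm1$. As $p\to0$ its frame error rate is proportional to $p^{\kappa(G,T)}$, so $\kappa$ is the slope of the error-floor. McGregor and Milenkovic~\cite{mm} proposed fixed-parameter algorithms as a way around hardness when the relevant sets are small. In a graph of bounded degree, all connected sets of at most $\omega$ variables can indeed be listed in time $2^{O(\omega)}n$. The next theorem shows that, unless $\mathrm{FPT}=\mathrm{W[P]}$, no search of this kind determines the slope.

\begin{theorem}\label{th:slope}
For every computable function $g$ with $g(\omega)\ge\omega$, it is W[P]-hard, with parameter $\omega$, to distinguish $\kappa(G,T)\le\omega$ from $\kappa(G,T)>g(\omega)$. This holds for unclipped min-sum decoding on graphs of rate at least $1/3$, with variable degrees at most five and check degrees at most six.
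\end{theorem}
\begin{proof}
The coefficients in Lemma~\ref{lem:source} are positive and decay geometrically along the leads. So a \source without errors has $Y\ge a_u$, and each error changes $Y$ by $O(1)$. For a large constant $j_0$, errors at the $c_2=10+2j_0$ variables within distance $j_0$ of $Q$ give $Y\le-a_u$.

Take a circuit $C$ with $k$ inputs and a target weight $\omega_0$, where $1\le\omega_0\le k$. Put $\omega=c_2\omega_0$. Let $C^*$ have $\Lambda+k$ inputs, and let it accept when the last $k$ bits have weight $\omega_0$ and satisfy $C$. Build $G$ as in Section~\ref{sec:graph} from a $(3,6)$-regular graph $H$ of logarithmic girth, with $\eta=1/2$ and $K=\lceil\log n\rceil$. Take $\mu=1$ and $T=T_0$. The length $n$ is a polynomial in $g(\omega)$ and the size of $C$, large enough that $s^*\le n^{1/8}$ and $g(\omega)\le\sqrt\Lambda$.

Consider any pattern of at most $\sqrt\Lambda$ errors. Conditions (A1) and (A3) are immediate. Without errors $W(\tau)\ge2^\tau\ge\Lambda^2$. The computation trees up to time $\tau$ repeat no variable, so each error changes a message on $H$ at time $\tau$ by at most two. This gives (A2). Also $1\le a_u\Lambda-O(\sqrt\Lambda)\le w=O(\Lambda)$.

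If $C$ accepts no input of weight $\omega_0$, then $C^*$ is identically zero. So $F\ge w\ge1$ for every such pattern, and Proposition~\ref{prop:outcome} gives $\kappa(G,T)>g(\omega)$. If $C$ accepts an input of weight $\omega_0$, place $c_2$ errors as above in each of the corresponding $\omega_0$ \sources. Then $C^*(\chi)=1$ and $\nu=\Omega(1)$, so $F\le O(\Lambda)-\Omega(n)\le-1$. The decoder fails, and $\kappa(G,T)\le\omega$.
\end{proof}

\section{Conclusion}\label{sec:conc}

On an admissible channel, the failure of the unclipped sum-product decoder can encode any rare event that a circuit can recognize. Under SETH, simulation therefore has the optimal worst-case exponent for estimating the error-floor, whereas on the BEC it can be beaten at low noise. Under the same hypothesis, a faster method with a guarantee for this decoder on the BSC or the AWGN channel must assume more about the graph than sparsity. It remains open whether exact regularity is such an assumption, and whether clipping the messages at a constant level changes the answer.

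\end{document}
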